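# A Short Proof of the Equilibrium Theorem for Competitive Information Spread with Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the zero-sum game of Mao, Akyol and Hovakimyan, in which two information sources compete over the centrality-weighted opinion of a social network with piecewise linear confirmation bias. The sources choose opinions on opposite sides of all innate opinions. We give a short, self-contained proof that the game has exactly one Nash equilibrium, that it is pure, and that it has the known closed form. We assume that the bias parameters satisfy $\beta>0$ and $0\le\gamma\le\beta$, and that each individual's nonnegative social weights sum to at most $1-2\beta$. This covers every case of the original closed-form theorem. The proof shows directly that each source plays its best response to the most extreme opinion available to its rival. It requires no equilibrium existence theorem and no analysis of a nested max-min problem.

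## I. Introduction

Many models of opinion formation are built on repeated averaging. Individuals average their neighbors' opinions in the DeGroot model [1], and they also keep some weight on an innate opinion in the Friedkin-Johnsen model [2]. Confirmation bias (CB) enters when the weight given to an opinion falls with its distance from one's own. The fall is abrupt in the Hegselmann-Krause model [3] and continuous in the model of Mao et al. [4], which is the one used here.

Competition for influence has been examined in several of these settings. Dhamal et al. in [5] considered the investments of two camps in a Friedkin-Johnsen network, and Gentil and Bhaya in [6] treated one-step-ahead competitive control of such a network as a potential game. Gallo and Langtry in [7] modeled CB by the cutting of links and found that it pushes fringe media toward more extreme views.

The work closest to this paper is that of Mao, Akyol and Hovakimyan [8], which extends the conference paper [9]. They let two sources choose their own opinions, showed that the resulting game has a unique, pure Nash equilibrium [8, Theorem 2], and computed it in their main result [8, Theorem 3]. Their proof, the only one we have seen, has two stages. Existence and uniqueness are drawn from second-derivative estimates and the results of Moulin [10] and Rosen [11]. The max-min problem is then solved in five cases with further subcases. This involves differentiating the cost along a best-response curve, cutting a strategy interval into pieces, and comparing the optima of the pieces.

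In this paper, we replace both stages by one direct verification. Let $G(h)$ and $H(g)$ be the best responses of the two sources, whose most extreme opinions are $g=0$ and $h=1$, respectively. Under Assumption 1 below, we prove that the equilibrium is

$$(g^*,h^*)=(G(1),H(0)).$$

The reason is that raising both sources' opinions by the same amount never lowers the cost. Hence, if one source gains by leaving its extreme, the other does best to stay at its own. The five formulas of [8, Theorem 3] then come from two optimizations in one variable. We start from the opinion dynamics and assume no result of [4] or [8].

Sections II and III set up the model and the game. Section IV states the main theorem, and Section V derives the effect of CB and innate opinions from it. Section VI checks the formulas on examples, and Section VII concludes. All proofs are in the appendices.

## II. Preliminaries

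### A. Notation

The individuals are indexed by $\mathbb V=\{1,\dots,n\}$, and sums over $i$ or $j$ range over $\mathbb V$. The all-ones vector is $\mathbf 1$. We write $\|x\|_\infty=\max_i|x_i|$ for a vector $x$. For a matrix $W=[w_{ij}]$, we write $\|W\|_\infty=\max_i\sum_j|w_{ij}|$ and $\|W\|_1=\|W^\top\|_\infty$.

### B. Opinion Dynamics

Following [4], [8], the opinions evolve according to

$$x_i(k+1)=\alpha_i(x_i(k))\,s_i+\sum_j w_{ij}x_j(k)+\overline w(x_i(k))\,h+\underline w(x_i(k))\,g. \tag{1}$$

The terms have the following meaning.

1. $x_i(k)\in[0,1]$ is the current opinion of individual $i$, and $s_i\in[0,1]$ is her innate opinion. We set $\underline s\triangleq\min_i s_i$ and $\overline s\triangleq\max_i s_i$.

2. $w_{ij}\ge0$ is the weight that $i$ gives to $j$, and $W\triangleq[w_{ij}]$.

3. $g$ and $h$ are the opinions of the two sources, called Georgia and Hank in [8]. Throughout,

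$$g\in[0,\underline s],\qquad h\in[\overline s,1]. \tag{2}$$

4. The weights of the sources carry the CB:

$$\overline w(x_i)=\beta-\gamma|x_i-h|,\qquad \underline w(x_i)=\beta-\gamma|x_i-g|. \tag{3}$$

5. $\alpha_i(x_i)\triangleq1-\sum_jw_{ij}-\overline w(x_i)-\underline w(x_i)$, so the coefficients in (1) sum to one.

**Assumption 1.** The parameters satisfy

$$\beta>0,\qquad 0\le\gamma\le\beta,\qquad \|W\|_\infty\le1-2\beta. \tag{4}$$

*Remark 1.* In [8] it is assumed that $\beta\ge\gamma\ge0$, that $1-\max\{\|W\|_\infty,\|W\|_1\}\ge\max\{2\beta,4\gamma\}$, and that $W$ has a positive eigenvector. These conditions imply (4) unless $\beta=\gamma=0$. That case lies outside [8, Theorem 3], which concerns $\gamma\ne0$. It must also be excluded from the uniqueness statement [8, Theorem 2], because the sources then drop out of (1) and every pair $(g,h)$ is an equilibrium.

The first result describes the steady state and corresponds to [8, Theorem 1]. It is proved in Appendix B.

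**Theorem 1.** *Under Assumption 1 and (2), the dynamics (1) converge from every $x(0)\in[0,1]^n$ to the same point $x^*=x^*(g,h)\in[g,h]^n$. For all $i$,*

$$x_i^*=s_i+\sum_jw_{ij}(x_j^*-s_i)+\beta(g+h-2s_i)+\gamma(h-g)(x_i^*+s_i-g-h). \tag{5}$$

## III. Problem Formulation

Let $\lambda$ be the spectral radius of $W$. Let $c$ be an eigenvector centrality, that is, a nonzero vector $c\ge0$ with $c^\top W=\lambda c^\top$. Such a vector always exists (Appendix A). The cost function is

$$f(g,h)\triangleq c^\top x^*(g,h). \tag{6}$$

A positive rescaling of $f$ does not affect the equilibria, so we take $c^\top\mathbf 1=1$.

Georgia chooses $g\in[0,\underline s]$ to minimize $f$, and Hank chooses $h\in[\overline s,1]$ to maximize it. A Nash equilibrium is a pair of strategies from which neither source gains by deviating alone. With mixed strategies, the sources draw $g$ and $h$ independently from Borel probability distributions and evaluate the expected cost. As in [8], we also consider the sequential problems $\max_h\min_g f$ and $\min_g\max_h f$. A solution of either consists of an optimal choice of the leader and a best response of the follower.

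The innate opinions enter the cost through

$$\widehat s\triangleq\sum_ic_is_i,\qquad \chi\triangleq\sum_ic_is_i\sum_jw_{ij}. \tag{7}$$

We abbreviate

$$\mu\triangleq1-\lambda-\beta,\qquad \kappa\triangleq(2-\lambda-2\beta)\widehat s-\chi,\qquad d\triangleq1-\lambda-\gamma(h-g). \tag{8}$$

Here $\mu$ and $\kappa$ are constants, and $d$ depends on the strategies only through $h-g$. Appendix C derives the following form of the cost.

**Corollary 1.** *Under Assumption 1 and (2), we have $d\ge\mu>0$ and*

$$f(g,h)=g+h-\widehat s+\frac{\kappa-\mu(g+h)}{d}. \tag{9}$$

## IV. Nash Equilibrium

### A. Best Responses

Define

$$M(h)\triangleq\mu(1-\lambda-2\gamma h)+\gamma\kappa,\qquad Q(g)\triangleq\mu(1-\lambda+2\gamma g)-\gamma\kappa, \tag{10}$$

$$m(g,h)\triangleq d^2-M(h),\qquad q(g,h)\triangleq d^2-Q(g), \tag{11}$$

$$w(h)\triangleq h-\frac{1-\lambda-\sqrt{M(h)}}{\gamma},\qquad r(g)\triangleq g+\frac{1-\lambda-\sqrt{Q(g)}}{\gamma}. \tag{12}$$

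Appendix A checks that $m,q,w,r$ equal the functions with the same names in [8]. Each expression in (12) is used only when $\gamma>0$ and its radicand is positive. The next lemma is proved in Appendix D.

**Lemma 1.** *Under Assumption 1 and (2), the function (9) satisfies*

$$\frac{\partial f}{\partial g}=\frac m{d^2},\qquad \frac{\partial f}{\partial h}=\frac q{d^2},\qquad m+q=2d(d-\mu)\ge0. \tag{13}$$

*Moreover, $m$ is nondecreasing in $g$, and $q$ is nonincreasing in $h$. The function $f(\cdot,h)$ has a unique minimizer $G(h)$ on $[0,\underline s]$, and $f(g,\cdot)$ has a unique maximizer $H(g)$ on $[\overline s,1]$. They are*

$$G(h)=\begin{cases}0,&\text{if } m(0,h)\ge0,\\ \underline s,&\text{if } m(\underline s,h)\le0,\\ w(h),&\text{otherwise,}\end{cases}\qquad
H(g)=\begin{cases}1,&\text{if } q(g,1)\ge0,\\ \overline s,&\text{if } q(g,\overline s)\le0,\\ r(g),&\text{otherwise.}\end{cases} \tag{14}$$

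### B. Existence, Uniqueness and Closed Form

The main theorem contains Theorems 2 and 3 of [8], with the exclusion of $\beta=\gamma=0$ explained in Remark 1. It is proved in Appendix E.

**Theorem 2.** *Under Assumption 1, the pure pair*

$$(g^*,h^*)=(G(1),H(0)) \tag{15}$$

*is a Nash equilibrium of the game in Section III, and there is no other in pure or mixed strategies. It is also the unique solution of each sequential problem. Explicitly:*

- *If $m(0,1)\ge0$, then*

$$(g^*,h^*)=\begin{cases}(0,1),&\text{if } q(0,1)\ge0,\\ (0,\overline s),&\text{if } q(0,\overline s)\le0,\\ (0,r(0)),&\text{otherwise.}\end{cases} \tag{16}$$

- *If $m(\underline s,1)\le0$, then $(g^*,h^*)=(\underline s,1)$.*

- *If neither condition holds, then $(g^*,h^*)=(w(1),1)$.*

*Remark 2.* The inequality in (13) has a direct meaning. A common shift of $g$ and $h$ leaves $d$ unchanged, so (9) gives $f(g+t,h+t)-f(g,h)=2t(1-\mu/d)\ge0$ for every admissible $t\ge0$.

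*Remark 3.* Several ingredients are taken from [8]: the contraction approach to the steady state (which goes back to [4]), the averaging against $c$, and the use of the monotone functions $m$ and $q$ to optimize in one variable. The sign of $m+q$ also appears in [8, Lemma 3], where it is obtained by estimates and used to discard subcases. It is stated there as strict, although (13) gives equality when $\beta=\gamma$ and $(g,h)=(0,1)$. Our uniqueness step is the standard saddle-point argument for zero-sum games; see, e.g., [12, Sec. 2.5]. What this paper adds is the form (9), which makes the sign of $m+q$ evident, and the direct verification of (15), which removes the nested optimization and the need for [10], [11].

## V. Impact of CB and Innate Opinions

By (15), the slopes of $f$ at the single point $(0,1)$ decide whether a source with room to move leaves its extreme. Set

$$\tau\triangleq(\beta-\gamma)(1-\lambda-\gamma)\ge0.$$

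The following consequence is proved in Appendix F.

**Corollary 2.** *Under Assumption 1,*

$$g^*\ne0\iff \underline s>0\ \text{ and }\ \gamma(\kappa-\mu)>\tau,$$

$$h^*\ne1\iff \overline s<1\ \text{ and }\ \gamma(\kappa-\mu)<-\tau.$$

*In particular, at most one source leaves its extreme. Neither does if $\gamma=0$, or if $s_i=\frac12$ for all $i$.*

*Remark 4.* The two inequalities involving $\tau$ say that $m(0,1)<0$ and $q(0,1)<0$, respectively. These are the conditions that [8, Theorem 4] writes as bounds on $\gamma/\beta$. The provisos $\underline s>0$ and $\overline s<1$ are not stated there, but they are needed. For example, take a directed 3-cycle with weights $\frac12$, $\beta=\gamma=\frac1{10}$ and $s=(0,1,1)$. Then $m(0,1)=-\frac1{75}$, yet $g=0$ is Georgia's only strategy.

## VI. Numerical Results

As a consistency check, we evaluate (15) on the five examples in [8, Sec. VI], using the aggregate values reported there. All five have $\lambda=0.2369$, $\beta=0.06$, $\underline s=0.2$ and $\overline s=0.75$.

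| Example | $\gamma$ | $\widehat s$ | $\chi$ | $G(1)$ | $H(0)$ |
|---|---|---|---|---|---|
| A | 0 | 0.7265 | 0.1693 | 0 | 1 |
| B | 0.06 | 0.2283 | 0.0580 | 0 | 0.75 |
| C | 0.06 | 0.3637 | 0.0945 | 0 | 0.8586 |
| D | 0.06 | 0.7265 | 0.1693 | 0.2 | 1 |
| E | 0.048 | 0.7265 | 0.1693 | 0.0993 | 1 |

Each pair agrees with the equilibrium found in [8]. The proofs do not rely on these computations.

## VII. Conclusion

We have given an elementary proof of the equilibrium theorem of [8] under Assumption 1. Since the two partial derivatives of the cost have a nonnegative sum, each source can optimize as if its rival stayed at the extreme. The two resulting choices form a strict saddle point, which gives existence, uniqueness and the closed form together.

## Appendix A: Auxiliary Results

Beyond elementary calculus and probability, we use two classical facts.

- *Banach's fixed-point theorem.* A contraction of a nonempty closed subset of $\mathbb R^n$ into itself has a unique fixed point, and its iterates converge to that point from every start.
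- *Perron-Frobenius theorem* [13, Theorem 8.3.1]. The spectral radius of a nonnegative square matrix is an eigenvalue with a nonzero, nonnegative eigenvector. Applied to $W^\top$, this provides $c$.

The rest of this appendix serves only to match our notation with that of [8]. The definitions there are

$$q=(\beta+\gamma\widehat s-2\gamma h)a_1+\gamma b_1+\gamma^2h^2,\qquad m=(\beta-\gamma\widehat s+2\gamma g)a_2-\gamma b_2+\gamma^2g^2,$$

where

$$\begin{aligned}a_1&=1-\lambda+\gamma g,& b_1&=(1-2\beta-\gamma g)\widehat s-\chi+\beta g+\gamma g^2,\\ a_2&=1-\lambda-\gamma h,& b_2&=(1-2\beta+\gamma h)\widehat s-\chi+\beta h-\gamma h^2.\end{aligned}$$

Since $d=a_1-\gamma h=a_2+\gamma g$, these definitions give

$$\begin{aligned}d^2-q&=a_1(a_1-\beta)-\gamma(\widehat sa_1+b_1)=a_1(\mu+\gamma g)-\gamma(\kappa+\beta g+\gamma g^2)=Q(g),\\ d^2-m&=a_2(a_2-\beta)+\gamma(\widehat sa_2+b_2)=a_2(\mu-\gamma h)+\gamma(\kappa+\beta h-\gamma h^2)=M(h),\end{aligned}$$

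which is (11). Substituting (8) into $Q(g)$ and $M(h)$ gives the radicands in [8, (28) and (29)], so $r$ and $w$ agree as well.

## Appendix B: Proof of Theorem 1

Eliminating $\alpha_i$ turns (1) into $x(k+1)=\Psi(x(k))$, where

$$\Psi_i(x)=s_i+\sum_jw_{ij}(x_j-s_i)+\overline w(x_i)(h-s_i)+\underline w(x_i)(g-s_i). \tag{17}$$

Both weights in (3) are $\gamma$-Lipschitz, and $|h-s_i|+|g-s_i|=h-g\le1$. Hence $\Psi$ is Lipschitz in $\|\cdot\|_\infty$ with constant $\|W\|_\infty+\gamma\le1-\beta<1$.

On $[0,1]^n$ both weights in (3) lie in $[0,\beta]$, so $\alpha_i\ge0$ and (1) is a convex combination. Thus $\Psi$ maps each of $[0,1]^n$ and $[g,h]^n$ into itself. By Banach's theorem, all trajectories converge to one fixed point $x^*$, and this point lies in $[g,h]^n$.

For $x_i\in[g,h]$, the last two terms of (17) sum to

$$\beta(g+h-2s_i)-\gamma\big[(h-x_i)(h-s_i)-(g-x_i)(g-s_i)\big].$$

The bracket equals $(h-g)(g+h-x_i-s_i)$, which gives (5). ∎

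## Appendix C: Proof of Corollary 1

We have $\lambda=c^\top W\mathbf 1\le\|W\|_\infty\le1-2\beta$, so $\mu\ge\beta>0$. Also, $d-\mu=\beta-\gamma(h-g)\ge0$.

Put $y=f+\widehat s-g-h$. Multiplying (5) by $c_i$ and summing over $i$ gives

$$(1-\lambda)f=(1-2\beta)\widehat s-\chi+\beta(g+h)+\gamma(h-g)y.$$

Adding $(1-\lambda)(\widehat s-g-h)$ to both sides gives

$$(1-\lambda)y=\kappa-\mu(g+h)+\gamma(h-g)y.$$

Therefore $y=(\kappa-\mu(g+h))/d$, which is (9). ∎

## Appendix D: Proof of Lemma 1

Since $\partial d/\partial g=\gamma=-\partial d/\partial h$, differentiating (9) yields

$$\begin{aligned}d^2\,\frac{\partial f}{\partial g}&=d(d-\mu)-\gamma\big(\kappa-\mu(g+h)\big)=d^2-M(h)=m,\\ d^2\,\frac{\partial f}{\partial h}&=d(d-\mu)+\gamma\big(\kappa-\mu(g+h)\big)=d^2-Q(g)=q.\end{aligned} \tag{18}$$

Adding the two lines and using $d\ge\mu>0$ proves (13).

If $\gamma=0$, then $m=q=\beta(1-\lambda)>0$. Hence $G=0$ and $H=1$, in agreement with (14).

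Let $\gamma>0$. Then $d$ is positive and strictly increasing in $g$, so $m=d^2-M(h)$ is strictly increasing in $g$. It follows that $f(\cdot,h)$ is strictly increasing if $m(0,h)\ge0$, and strictly decreasing if $m(\underline s,h)\le0$. Otherwise, it strictly decreases up to the unique zero of $m(\cdot,h)$ in $(0,\underline s)$ and strictly increases afterwards. At this zero $M(h)=d^2>0$, so $d=\sqrt{M(h)}$, that is, $g=w(h)$.

Likewise, $q=d^2-Q(g)$ is strictly decreasing in $h$. So $f(g,\cdot)$ is strictly increasing if $q(g,1)\ge0$, and strictly decreasing if $q(g,\overline s)\le0$. Otherwise, its unique maximizer is the zero of $q(g,\cdot)$, where $d=\sqrt{Q(g)}$, that is, $h=r(g)$. ∎

## Appendix E: Proof of Theorem 2

Define $g^*=G(1)$ and $h^*=H(0)$. Since $m+q\ge0$, the first lines of (14) give

$$m(g,1)\le0\ \Longrightarrow\ H(g)=1,\qquad\quad q(0,h)\le0\ \Longrightarrow\ G(h)=0. \tag{19}$$

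*Equilibrium.* We show that $H(g^*)=h^*$ and $G(h^*)=g^*$.

The first equality holds by definition if $g^*=0$. If $g^*>0$, then the slope of $f(\cdot,1)$ at its minimizer $g^*$ is nonpositive. Hence $m(0,1)\le m(g^*,1)\le0$, and (19) gives $H(g^*)=1=H(0)=h^*$.

The second equality holds by definition if $h^*=1$. If $h^*<1$, then the slope of $f(0,\cdot)$ at its maximizer $h^*$ is nonpositive. Hence $q(0,1)\le q(0,h^*)\le0$, and (19) gives $G(h^*)=0=G(1)=g^*$.

Thus $(g^*,h^*)$ is a Nash equilibrium. Because best responses are unique,

$$f(g^*,h)<f(g^*,h^*)\ \text{ for } h\ne h^*,\qquad f(g^*,h^*)<f(g,h^*)\ \text{ for } g\ne g^*. \tag{20}$$

*Closed form.* If $m(0,1)\ge0$, then $g^*=0$, and the formula for $H(0)$ in (14) gives (16). In each of the other two cases $m(0,1)\le0$, so $h^*=1$ by (19). The formula for $G(1)$ then gives $g^*=\underline s$ and $g^*=w(1)$, respectively.

*Uniqueness.* Let independent random opinions $X$ of Georgia and $Y$ of Hank form an equilibrium. Neither source gains by switching to its strategy in (15), so

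$$\mathbb E f(X,h^*)\le\mathbb E f(X,Y)\le\mathbb E f(g^*,Y).$$

By (20), the difference $f(X,h^*)-f(g^*,Y)$ is nonnegative and vanishes only when $(X,Y)=(g^*,h^*)$. Its mean is nonpositive, so $(X,Y)=(g^*,h^*)$ almost surely.

Finally, (20) shows that $\min_g f(g,h)$ equals $f(g^*,h^*)$ at $h=h^*$ and is smaller at every other $h$. Similarly, $\max_h f(g,h)$ equals $f(g^*,h^*)$ at $g=g^*$ and is larger at every other $g$. Hence $(g^*,h^*)$ is the unique solution of both sequential problems. ∎

## Appendix F: Proof of Corollary 2

Evaluating (18) at $(0,1)$ gives

$$m(0,1)=\tau-\gamma(\kappa-\mu),\qquad q(0,1)=\tau+\gamma(\kappa-\mu).$$

If $\underline s=0$ or $m(0,1)\ge0$, then $G(1)=0$. Otherwise, $f(\cdot,1)$ has negative slope at the left end of a nondegenerate interval, so $G(1)>0$. In the same way, $H(0)<1$ exactly when $\overline s<1$ and $q(0,1)<0$. With (15), this proves both equivalences.

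Since $\tau\ge0$, the two conditions exclude each other, and both fail when $\gamma(\kappa-\mu)=0$. This covers $\gamma=0$. If every $s_i=\frac12$, then $\widehat s=\frac12$ and $\chi=\frac12c^\top W\mathbf 1=\frac\lambda2$, so $\kappa=\mu$. ∎
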